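# Sharp Consistency Exponents for Sequential Decoding in Learning-to-Defer with Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-to-Defer with advice selects one of $N=J(K+1)$ expert–advice pairs. The augmented log-softmax surrogate of Montreuil et al. (2026) has a square-root $\mathcal H$-consistency bound, but its decoder reads $N-1$ score differences. A router followed by a query head reads only $J+K-1$. We determine the cost of this saving when all $N$ pairs can tie.

We consider surrogates with any number of scores that, near the tie, are convex, have Hölder smoothness $\beta$, and grow at least like the $p$-th power of the distance to their minimizer. The decoder adaptively evaluates polynomials of the scores from a fixed finite list. For even $p\le\beta$, the best exponent in a consistency bound is $(p-1)/p$ with $N-1$ evaluations. For every budget from $\lceil\log_2N\rceil$ to $N-2$, it is exactly $(p-1)^2/(p(\beta-1))$. Under quadratic growth, saving one evaluation thus lowers the exponent from $1/2$ to $1/(2\beta-2)$. Explicit convex surrogates attain these exponents.

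## 1. Introduction

A routed system is attractive partly because of what it can leave unevaluated. Once the router has selected one of $J$ experts, only that expert's query head must choose among the $K$ advice sources and the no-advice option. The number of scores consulted grows like $J+K$ rather than $JK$.

Montreuil et al. (2026) show that a natural family of separated losses for this architecture is inconsistent. Their remedy scores every expert–advice pair and takes one global argmax. It changes both the loss and the decoder, which leaves a question open: can a better loss retain the sequential decoder and still have a square-root consistency bound?

The answer depends on the higher derivatives of the loss. A strongly convex loss with a Lipschitz gradient can keep the square root. If its Hessian is also Lipschitz, the best possible bound is a fourth root. If its third derivative is Lipschitz, it is a sixth root. Auxiliary scores, coupled heads and randomized decoding do not change these exponents.

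**Contributions.** The lower bounds concern surrogates that are locally convex with growth of order $p$ near a tie of all $N$ pairs, and decoders that evaluate polynomials from a fixed finite list.

- We prove that a $C^\beta$ surrogate with $\beta\ge p$, decoded with at most $N-2$ evaluations, has exponent at most $(p-1)^2/(p(\beta-1))$. For the router/query decoder, a tie among three pairs suffices (Section 4.3, Theorem 7).
- For even $p$, we construct convex surrogates that attain this exponent under any tree decoder. This determines the optimal exponent for every budget of at least $\lceil\log_2N\rceil$ (Section 4.4, Theorem 8, Corollary 9).
- With at most $N-2$ evaluations, we show that $C^\infty$ surrogates can be consistent but have no polynomial bound, and that analytic surrogates are inconsistent even when their Hessian is singular (Section 4.5, Theorem 10).

## 2. Related Work

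The closest result is Theorem 6 of Montreuil et al. (2026), which concerns products of routing and query losses. For sequential treatment decisions, Laha et al. (2025) rule out smooth concave surrogates that are permutation equivariant and based on relative margins. Zhuo et al. (2020) show that standard label-tree losses are not calibrated under beam search, and that scoring each node by its best leaf is sufficient. These negative results treat particular forms of loss and decoder. Our lower bound fixes neither form and gives an exact rate.

Frongillo & Waggoner (2021) prove that locally strongly convex surrogates with locally Lipschitz gradients cannot beat the square root. Mao et al. (2024) establish square-root growth for standard smooth families. Cao et al. (2025) and Mohri & Zhong (2026) obtain linear bounds from smooth losses that are not strongly convex. Theorem 7(a) is a routine extension of the Frongillo–Waggoner argument, while Theorem 7(b) is strictly stronger whenever $\beta>p$. The convex calibration dimension (Ramaswamy & Agarwal, 2016) counts the scores that are trained. We leave that number free and count those that are read.

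Our lower bound descends from Rabin's (1972) theorem that certifying the positivity of $n$ independent linear forms requires $n$ polynomial tests; see also Montaña et al. (1994). Changing signs by characters of a value group is the fan argument of real algebraic geometry (Bröcker, 1984; Bochnak et al., 1998). We need a version that allows exact values, implicitly defined minimizers, and a margin independent of the coefficients. Our construction borrows the best-leaf principle above and the idea of a regularized distance (Stein, 1970).

## 3. Preliminaries

**Learning-to-Defer with advice.** Let $J\ge2$, $K\ge1$, $\Pi=[J]\times\{0,\dots,K\}$ and $N=|\Pi|$. Fix an input, and let the outcome $z$ collect the advice and the label. Executing $i\in\Pi$ costs $c_i(z)$, including fees, rescaled to $[0,1]$. For a conditional law $P$ of $z$, define the mean cost and the regret
$$m_i=\mathbb E_P[c_i(z)],\qquad R_P(i)=m_i-\min_{i'}m_{i'}.$$

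A surrogate is a function $\Phi(u;z)\ge0$ of a score vector $u\in\mathbb R^d$, where $d$ is arbitrary. Its conditional risk is $\mathcal C_P(u)=\mathbb E_P[\Phi(u;z)]$, and its excess is $\Delta\mathcal C_P=\mathcal C_P-\inf\mathcal C_P$. A decoder $\mathrm{dec}$ maps scores to $\Pi$, possibly using an independent random seed.

**Definition 1** (Transfer function). *A non-decreasing $\Gamma$ is a transfer function of $(\Phi,\mathrm{dec})$ if, for all $P$ and $u$,*
$$\mathbb E\big[R_P(\mathrm{dec}(u))\big]\le\Gamma\big(\Delta\mathcal C_P(u)\big).\tag{1}$$
*The pair has exponent $\alpha$ if $\Gamma(\varepsilon)=C\varepsilon^\alpha$ is a transfer function for some $C$.*

**$\mathcal H$-consistency.** Suppose $\mathcal H$ realizes every score vector at every input. The two sides of an $\mathcal H$-consistency bound (Awasthi et al., 2022), with their minimizability gaps, then involve the input averages of the regret and the excess. A bound valid for all distributions implies (1), by taking a single input. Conversely, (1) with concave $\Gamma$ implies the bound, by Jensen's inequality. All transfer functions constructed below are concave.

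**Smoothness.** For real $\beta\ge2$, put $\bar\beta=\lceil\beta\rceil-1$. A function is $C^\beta$ if its derivatives of order $\bar\beta$ exist and are locally Hölder of order $\beta-\bar\beta$. Thus $\beta=2$ means a locally Lipschitz gradient, and $\beta=3$ a locally Lipschitz Hessian.

## 4. Problem Formulation and Surrogate Design

### 4.1. Decoders and Ties

**Definition 2** (Budget). *A decoder has budget $b$ if there is a finite list of polynomials $h_1,\dots,h_M$ on $\mathbb R^d$, called read-outs, such that it accesses $u$ only by evaluating at most $b$ of them. Its choices and its output may depend arbitrarily on its seed and on the exact values already seen.*

Using score differences as read-outs, the global argmax has budget $N-1$. The router/query decoder takes an argmax over experts and then within the selected row, breaking ties by index. Its budget is $J+K-1\le N-2$.

**Definition 3** (Tie). *A tie of order $n\ge1$ consists of distinct pairs $i_0,\dots,i_n$ and laws $P_\xi$, indexed by $\xi$ near $0\in\mathbb R^n$, with the following properties. The laws share a finite support, on which each $P_\xi(z)$ is positive and polynomial in $\xi$. Under $P_\xi$,*
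$$m_{i_l}-m_{i_0}=\xi_l\qquad(1\le l\le n).$$
*Under $P_0$, every other pair is strictly worse than $i_0$.*

For example, take zero fees, the 0–1 loss and label set $\Pi$, and let expert $j$ predict $(j,k)$ when given advice $k$. Label distributions near the uniform one form a tie of order $N-1$. This example is ordinary $N$-class classification, so our results also apply to label trees.

### 4.2. Smoothness and Growth

Fix a tie and write $\mathcal C_\xi=\mathcal C_{P_\xi}$.

**Definition 4** (Type). *Let $p\ge2$. The surrogate has type $(\beta,p)$ at the tie if there are $\mu>0$ and a closed ball $\mathcal B$ in an affine subspace of $\mathbb R^d$, centered at a minimizer $u_0$ of $\mathcal C_0$, such that:*

- **(S)** *$\Phi(\cdot;z)$ is $C^\beta$ on $\mathcal B$ for each $z$ in the support.*
- **(G)** *For all small $\xi$, the risk $\mathcal C_\xi$ is convex on $\mathcal B$, has a global minimizer $u_\xi\in\mathcal B$, and satisfies $\Delta\mathcal C_\xi(u)\ge\mu\|u-u_\xi\|^p$ on $\mathcal B$.*

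The affine subspace accommodates invariances such as the common shift of softmax scores. Convexity is required only locally.

**Proposition 5** (Standard surrogates have a type).

*(a) If $\Phi$ is convex and real analytic in $u$, and $\mathcal C_0$ attains its infimum, then $\Phi$ has type $(\infty,p)$ for some finite $p$.*

*(b) If $\Phi$ is $C^\beta$ with $\beta>2$, and $\mathcal C_0$ is coercive with a unique minimizer at which its Hessian is positive definite, then $\Phi$ has type $(\beta,2)$.*

The proof is in Appendix A.1. Part (a) covers the augmented log-softmax surrogate when its mean weights are positive. Part (b) covers the separated logistic surrogate when the mean costs are positive, since its Hessian at the minimizer is diagonal with positive entries.

### 4.3. Saving One Read-Out Slows the Bound

**The source of the obstruction.** The following picture motivates the result. Let $(2,0)$ tie with $(1,0)$ and $(1,1)$. The optimal router margin in favor of expert 2 must be nonnegative on the quadrant $\xi_1,\xi_2>0$ and nonpositive on the other three. No nonzero homogeneous polynomial has this sign pattern, because it is either even or odd. Every Taylor coefficient that the margin possesses must therefore vanish. A smoother loss forces a flatter margin, which a smaller score error can reverse.

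A general decoder has no single margin to examine. Instead, we find nearly optimal score vectors that it cannot distinguish and that require different decisions. Write $h_S=(h_l)_{l\in S}$ and
$$\Theta_\kappa=\{\theta\in[-1,1]^n:\ \min_l\theta_l\le-\kappa\}.$$

**Lemma 6** (Uniform collisions). *For all $n,d,M,D$ there is $\kappa\in(0,1)$ with the following property. Let $Q:\mathbb R^n\times\mathbb R^d\to\mathbb R^d$ and $h:\mathbb R^d\to\mathbb R^M$ be polynomial maps of degree at most $D$. Suppose that, for every $\theta\in[-1,1]^n$, the map $Q(\theta,\cdot)$ has exactly one zero $g(\theta)$ of norm at most $2$, and that $\|g(\theta)\|\le1$.*

*Then there is $\theta\in[\kappa,1]^n$ such that, for every $S\subseteq[M]$ with $|S|<n$,*
$$h_S(g(\theta^S))=h_S(g(\theta))\quad\text{for some }\theta^S\in\Theta_\kappa .$$

The proof is in Appendix A.2. Since $\kappa$ does not depend on the coefficients, we may use a different polynomial approximation of the loss at each scale.

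Call a decoder *short* at a tie of order $n$ in either of two cases:

1. Its budget is less than $n$.
2. It is the router/query decoder, $n=2$, and $(i_0,i_1,i_2)=((2,0),(1,0),(1,1))$.

**Theorem 7** (Lower bound). *Let $\Phi$ have type $(\beta,p)$ at a tie, with $2\le p\le\beta<\infty$. Let $\Gamma$ be a transfer function of $(\Phi,\mathrm{dec})$. There is $c>0$ such that, for all small $\varepsilon>0$:*

*(a) For any decoder, $\Gamma(\varepsilon)\ge c\,\varepsilon^{(p-1)/p}$.*

*(b) If the decoder is short at the tie, then*
$$\Gamma(\varepsilon)\ge c\,\varepsilon^{\alpha(\beta,p)},\qquad \alpha(\beta,p):=\frac{(p-1)^2}{p(\beta-1)}.$$

The proof is in Appendix A.3.

### 4.4. A Convex Surrogate Attains the Lower Bound

Fix a rooted tree with leaf set $\Pi$, and identify each node $G$ with the leaves below it. Each non-root node has a score $s_G$. The *tree decoder* repeatedly moves to the child with the largest score. The router/query decoder corresponds to a tree of depth two, and a balanced binary tree has budget $\lceil\log_2N\rceil$.

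**Measuring the regret of a node.** Let $p\ge2$ be even and $\beta\ge p$. For each ordered pair $i\ne i'$, introduce an auxiliary score $v_{ii'}$, which the tree decoder never reads. Train these scores with
$$\Phi^{\rm pair}(v;z)=\sum_{i\ne i'}\Big(\frac{v_{ii'}^p}{p}-v_{ii'}\big(c_i(z)-c_{i'}(z)\big)+1\Big).$$
Fix a $C^\infty$ function $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
$$\rho_G(v)=\int_0^1\prod_{i\in G}\Big(1-\prod_{i'\ne i}\zeta(v_{ii'}/\tau)\Big)\,d\tau .\tag{2}$$
This is a smoothed version of the largest margin by which every leaf of $G$ is beaten.

**Coupling the node scores.** For a small $\eta>0$, put $\phi(r)=\eta\,r^{(\beta-1)/(p-1)}$. When $(\beta,p)=(\infty,2)$, put $\phi(r)=\eta e^{-1/r}$ with $\phi(0)=0$. Set $\Psi(s,0)=s^p/p$ and, for $0<r\le1$,
$$\Psi(s,r)=\frac{s^p}{p}+\frac{p-1}{p}\phi(r)^p+\zeta\Big(\frac{|s|}{r}\Big)\phi(r)^{p-1}\Big(s+\frac{(s+\phi(r))^2}{r}\Big).\tag{3}$$
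The surrogate is
$$\Phi^{\rm tree}(v,s;z)=\Phi^{\rm pair}(v;z)+\sum_G\Psi\big(s_G,\rho_G(v)\big).\tag{4}$$

Each coupling term has minimum zero over $s_G$, so it does not bias $v$. The cutoff in (3) makes the loss one order smoother than $\phi^{p-1}$. The final square supplies the curvature needed for joint convexity.

**Theorem 8** (Matching construction). *Let $p\ge2$ be even and $p\le\beta<\infty$. For all sufficiently small $\eta$, the surrogate (4) is convex on the whole score space and has type $(\beta,p)$ at every tie. With the tree decoder, it has exponent $\alpha(\beta,p)$.*

*For $(\beta,p)=(\infty,2)$ and small $\eta$, it is $C^\infty$ and strongly convex, and has transfer function $C/(2+\log^+(1/\varepsilon))$.*

The proof is in Appendix A.4. It also shows that, for $p=2$ and the router/query decoder, no auxiliary scores are needed.

**Corollary 9** (Optimal exponent). *Fix a tie of order $N-1$, an even $p\ge2$, and a finite $\beta\ge p$. Among surrogates of type $(\beta,p)$ at this tie and decoders of budget $b$, the largest exponent is*
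$$\begin{cases}\dfrac{p-1}{p},& b\ge N-1,\\[2ex] \dfrac{p-1}{p}\cdot\dfrac{p-1}{\beta-1},&\lceil\log_2N\rceil\le b\le N-2.\end{cases}$$
*Convex surrogates attain both values.*

The proof is in Appendix A.5. The entire loss in the exponent is incurred by the first read-out saved. Reducing the budget further, down to $\lceil\log_2N\rceil$, leaves the exponent unchanged.

### 4.5. Infinitely Smooth Surrogates

**Theorem 10** (Smooth and analytic endpoints). *Let $\Phi$ have type $(\infty,p)$ at a tie for some finite $p$, and let the decoder be short at that tie.*

*(a) The pair has no positive exponent.*

*(b) If each $\Phi(\cdot;z)$ is real analytic near $\mathcal B$, then there are arbitrarily small $\xi$ for which the exact minimizer $u_\xi$ is decoded with positive expected regret.*

The proof is in Appendix A.6. By Proposition 5, part (b) applies to every nonnegative convex analytic surrogate that attains its minimum at the tie. It also recovers the logistic case of Theorem 6 of Montreuil et al. (2026), without using the product form. By Theorem 8, "analytic" cannot be weakened to $C^\infty$.

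## 5. Conclusion

When all pairs can tie, an infinitely smooth surrogate of finite growth order needs $N-1$ read-outs to have any polynomial consistency bound. Within this class, the decoder of the augmented surrogate is as short as possible. Sequential decoding can keep the square root, but under quadratic growth the loss must then have no Hölder smoothness beyond a Lipschitz gradient.

These results concern worst-case transfer functions and do not bound sample complexity. The constants depend on $N$, and those of the lower bound also depend on the loss and the read-outs. We do not determine what is attainable with budgets below $\lceil\log_2N\rceil$.

## References

Awasthi, P., Mao, A., Mohri, M., and Zhong, Y. Multi-class $\mathcal H$-consistency bounds. *NeurIPS*, 2022.

Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.

Bröcker, L. Minimale Erzeugung von Positivbereichen. *Geometriae Dedicata*, 16:335–350, 1984.

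Cao, Y., Bao, H., Feng, L., and An, B. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. arXiv:2505.09432, 2025.

Engler, A. J. and Prestel, A. *Valued Fields*. Springer, 2005.

Frongillo, R. and Waggoner, B. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.

Laha, N., Chapagain, N., Cicherski, V., and Sonabend-W, A. On Fisher consistency of surrogate losses for optimal dynamic treatment regimes with multiple categorical treatments per stage. arXiv:2505.17285, 2025.

Mao, A., Mohri, M., and Zhong, Y. A universal growth rate for learning with smooth surrogate losses. *NeurIPS*, 2024.

Mohri, M. and Zhong, Y. Linear-core surrogates: Smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.

Montaña, J. L., Pardo, L. M., and Recio, T. A note on Rabin's width of a complete proof. *Computational Complexity*, 4, 1994.

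Montreuil, Y., Montreuil, L., Carlier, A., Ng, L. X., and Ooi, W. T. Consistent Learning-to-Defer with expert-conditional advice. *ICML Workshop on Statistical Frameworks for Uncertainty in Agentic Systems*, 2026. Theorem numbers refer to this version.

Rabin, M. O. Proving simultaneous positivity of linear forms. *Journal of Computer and System Sciences*, 6:639–650, 1972.

Ramaswamy, H. G. and Agarwal, S. Convex calibration dimension for multiclass loss matrices. *JMLR*, 17, 2016.

Stein, E. M. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

van den Dries, L. and Miller, C. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84:497–540, 1996.

Zhuo, J., Xu, Z., Dai, W., Zhu, H., Li, H., Xu, J., and Gai, K. Learning optimal tree models under beam search. *ICML*, 2020.

## Appendix A. Proofs

We use four standard facts. Only the first two are needed for Corollary 9.

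- **(F1)** Over real closed fields, every first-order formula is equivalent to a Boolean combination of polynomial sign conditions. Its truth is therefore unchanged on passing between a real closed field and a real closed extension (Bochnak et al., 1998, Chapter 5).
- **(F2)** A henselian valued field with divisible value group and real closed residue field is real closed (Engler & Prestel, 2005, Section 4.3).
- **(F3)** If $f,g$ are continuous globally subanalytic functions on a compact set and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|f|\ge\mu|g|^p$ for some $\mu,p>0$.
- **(F4)** If $f(\kappa,t)$ is globally subanalytic, there is a finite set of exponents such that, for each $\kappa$, either $f(\kappa,t)=0$ for all small $t>0$, or $f(\kappa,t)\sim c(\kappa)t^e$ as $t\downarrow0$, with $c(\kappa)\ne0$ and $e$ in that set.

For (F3) and (F4), see van den Dries & Miller (1996, Section 4). Globally subanalytic functions include all functions that are first-order definable from polynomials and analytic functions restricted to compact balls.

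### A.1. Proof of Proposition 5

**(a)** An analytic function that is constant on a segment is constant on the line through it. The minimizers of $\mathcal C_0$ therefore form an affine subspace $u_0+W$. Since $0\le P_0(z)\Phi(\cdot;z)\le\mathcal C_0$, each $\Phi(\cdot;z)$ is bounded on this subspace. By convexity, it is invariant under translations by $W$.

Let $\mathcal B$ be the unit ball about $u_0$ in $u_0+W^\perp$. For small $\xi$, we have $\mathcal C_\xi>\mathcal C_\xi(u_0)$ on its boundary. The minimizers in $u_0+W^\perp$ thus exist and lie in $\mathcal B$. They form an affine subspace, so there is exactly one, $u_\xi$. By compactness and uniqueness, it is continuous in $\xi$.

Apply (F3) to $\Delta\mathcal C_\xi(u)$ and $\|u-u_\xi\|$ as functions of $(\xi,u)$. This gives (G), after increasing $p$ to at least $2$ and adjusting $\mu$.

**(b)** Choose a ball $\mathcal B$ about the minimizer on which $\nabla^2\mathcal C_\xi\succeq2\mu I$ for small $\xi$. Outside its interior, $\mathcal C_0\ge\mathcal C_0(u_0)+\delta$ for some $\delta>0$. Since $\Phi\ge0$ and $P_0(z)>0$, we have $\mathcal C_\xi\ge(1-O(\|\xi\|))\mathcal C_0$ everywhere. For small $\xi$, the global minimum is therefore attained inside $\mathcal B$, and strong convexity gives (G). ∎

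### A.2. Proof of Lemma 6

We place $\theta$ infinitesimally close to the corner of the positive orthant. Fewer than $n$ read-outs then cannot detect every change of signs.

**A field of series.** Order $\mathbb Q^{n+1}$ lexicographically. For a subgroup $\Lambda$, let $\mathbb R((\Lambda))$ be the field of formal series
$$\sum_{e\in\Lambda}a_e\,\mathsf t^{e_0}\vartheta_1^{e_1}\cdots\vartheta_n^{e_n}$$
with real coefficients and well-ordered support. The *leading term* of a nonzero series has the least exponent, and its coefficient determines the sign of the series. In particular, $0<\mathsf t<\vartheta_l<1$.

Let $\mathbb K=\bigcup_{q\ge1}\mathbb R((q^{-1}\mathbb Z^{n+1}))$. This is a directed union of henselian fields, hence henselian. Its value group is $\mathbb Q^{n+1}$ and its residue field is $\mathbb R$, so it is real closed by (F2).

The elements of $\mathbb K$ algebraic over $\mathbb R(\mathsf t)$ form a real closed subfield $\mathbb K_0$. They are Puiseux series in $\mathsf t$ alone, because those series already form a real closed field.

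**A counterexample with infinitesimal margin.** Let $\mathbf a$ be the coefficient vector of $(Q,h)$. The hypothesis of the lemma is a first-order property of $\mathbf a$. Its conclusion is a first-order property of $(\mathbf a,\kappa)$.

Suppose no $\kappa$ works. By (F1), the statement that every $\kappa\in(0,1)$ has a counterexample also holds in $\mathbb K_0$. Take $\kappa=\mathsf t$, and fix a counterexample $\mathbf a$ with entries in $\mathbb K_0$. It remains a counterexample over $\mathbb K$. Choose $q$ so that its entries lie in $\mathbb R((\mathsf t^{1/q}))$. We will show that $\theta=\vartheta$ satisfies the conclusion, a contradiction.

**Changing signs.** Put $\mathsf u=g(\vartheta)\in\mathbb K^d$. Let $\Lambda$ be the group generated by the exponents of $\mathsf t^{1/q},\vartheta_1,\dots,\vartheta_n$ and all exponents occurring in $\mathsf u$. These have a common denominator, so $\Lambda\cong\mathbb Z^{n+1}$.

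A homomorphism $\chi:\Lambda\to\{\pm1\}$ induces an automorphism $\chi_*$ of $\mathbb R((\Lambda))$, which multiplies $a_e$ by $\chi(e)$. Suppose $\chi_*$ fixes $\mathsf t^{1/q}$. Then it fixes $\mathbf a$, sends each $\vartheta_l$ to $\pm\vartheta_l$, and gives $Q(\chi_*\vartheta,\chi_*\mathsf u)=0$.

Since $\|\mathsf u\|\le1$, all exponents in $\mathsf u$ are nonnegative in the lexicographic order. The automorphism fixes constant terms, so $\chi_*\mathsf u-\mathsf u$ is infinitesimal and $\|\chi_*\mathsf u\|\le2$. Uniqueness of the zero yields
$$\chi_*\mathsf u=g(\chi_*\vartheta).\tag{5}$$

If $\chi_*$ also fixed $\vartheta$, it would fix $\mathsf u$ by (5), and $\chi$ would be trivial on every generator of $\Lambda$. Hence every nontrivial $\chi$ fixing $\mathsf t^{1/q}$ reverses some $\vartheta_l$, and
$$\chi_*\vartheta\in\Theta_{\mathsf t}.\tag{6}$$

**A sign change that the read-outs miss.** Fix $S$ with $|S|<n$. The ring
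$$\mathcal R=\mathbb R[\mathsf t^{1/q},\mathbf a,h_S(\mathsf u)]\subseteq\mathbb R((\Lambda))$$
has transcendence degree at most $1+|S|\le n$ over $\mathbb R$.

Series with linearly independent leading exponents are algebraically independent, because distinct monomials in them have distinct leading exponents. The leading exponents of $\mathcal R\setminus\{0\}$ therefore generate a subgroup $\Lambda_S$ of rank at most $n$. The quotient $\Lambda/\Lambda_S$ is finitely generated and infinite, so some nontrivial $\chi:\Lambda\to\{\pm1\}$ is trivial on $\Lambda_S$.

This $\chi_*$ fixes $\mathsf t^{1/q}$ and preserves the leading term, hence the sign, of every nonzero element of $\mathcal R$. By (5), the tuples
$$\big(\mathsf t,\mathbf a,h_S(g(\vartheta))\big)\quad\text{and}\quad\big(\mathsf t,\mathbf a,h_S(g(\chi_*\vartheta))\big)$$
give the same sign to every real polynomial. By (F1), they satisfy the same first-order formulas.

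Consider the formula in $(\kappa,\mathbf a,y)$ stating that $y=h_S(g(\theta'))$ for some $\theta'\in\Theta_\kappa$. The second tuple satisfies it by (6), so the first does too. This holds for every $S$, and $\vartheta\in[\mathsf t,1]^n$. We have reached the contradiction. ∎

### A.3. Proof of Theorem 7

Take Euclidean coordinates on the affine subspace containing $\mathcal B$, with $u_0=0$. Read-outs remain polynomial in these coordinates. There is $L>0$ such that, on $\mathcal B$,
$$\|\nabla\mathcal C_\xi-\nabla\mathcal C_0\|\le L\|\xi\|_\infty .$$
Convexity and (G) give
$$\Delta\mathcal C_\xi(u)\le\|\nabla\mathcal C_\xi(u)\|\,\|u-u_\xi\|\le\|\nabla\mathcal C_\xi(u)\|\big(\Delta\mathcal C_\xi(u)/\mu\big)^{1/p},$$
and therefore
$$\Delta\mathcal C_\xi(u)\le\mu^{-1/(p-1)}\|\nabla\mathcal C_\xi(u)\|^{p/(p-1)}.\tag{7}$$
Below, $t>0$ is small and constants do not depend on $t$. In particular, every pair outside the tie has regret at least $t$ when $\|\xi\|_\infty\le t$.

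**(a)** Since $\nabla\mathcal C_0(0)=0$, the score $u=0$ has excess at most $Ct^{p/(p-1)}$ under both $P_{t\mathbf 1}$ and $P_{-t\mathbf 1}$. Under the first law, every output other than $i_0$ has regret at least $t$. Under the second, $i_0$ has regret $t$. Hence $\Gamma(Ct^{p/(p-1)})\ge t/2$.

**(b)** The case $\beta=p$ is part (a), so assume $\beta>p$.

*A polynomial approximation at scale $t$.* Let $T_\xi$ be the Taylor polynomial of $\mathcal C_\xi$ at $0$ of degree $\bar\beta\ge2$. It is polynomial in $(\xi,u)$. For some $A>0$,
$$\|\nabla^\nu(\mathcal C_\xi-T_\xi)(u)\|\le A\|u\|^{\beta-\nu}\qquad(\nu=1,2).$$
For $\theta\in[-1,1]^n$, set
$$r=(2Lt/\mu)^{1/(p-1)},\qquad \lambda=2A(2r)^{\beta-2},\qquad F_\theta(u)=T_{t\theta}(u)+\tfrac\lambda2\|u\|^2 .$$
On $\|u\|\le2r$, we have $\nabla^2F_\theta\succeq(\lambda/2)I$. Convexity and (G) give $\langle\nabla\mathcal C_0(u),u\rangle\ge\mu\|u\|^p$. Thus, on $\|u\|=r$,
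$$\langle\nabla F_\theta(u),u\rangle\ge\mu r^p-Ltr-Ar^\beta+\lambda r^2>0.$$
It follows that $F_\theta$ has a critical point $g_t(\theta)$ of norm less than $r$, and no other of norm at most $2r$. At this point,
$$\|\nabla\mathcal C_{t\theta}(g_t(\theta))\|\le Ar^{\beta-1}+\lambda r\le Cr^{\beta-1}.$$
By (7), uniformly in $\theta$,
$$\Delta\mathcal C_{t\theta}(g_t(\theta))\le Ct^{1/\alpha(\beta,p)}.\tag{8}$$

*Collisions.* Apply Lemma 6 to $Q(\theta,y)=\nabla F_\theta(ry)$ and the read-outs $y\mapsto h(ry)$. Their degrees are bounded independently of $t$. We obtain a fixed $\kappa>0$ and, for each small $t$, points $\theta\in[\kappa,1]^n$ and $\theta^S\in\Theta_\kappa$ with
$$h_S(g_t(\theta^S))=h_S(g_t(\theta))\qquad(|S|<n).$$
Under $P_{t\theta}$, every pair other than $i_0$ has regret at least $\kappa t$. Under each $P_{t\theta^S}$, the pair $i_0$ has regret at least $\kappa t$.

*Decoders of budget less than $n$.* Fix the seed and run the decoder on $g_t(\theta)$. If it does not output $i_0$, its regret is at least $\kappa t$. Otherwise, let $S$ index the read-outs it evaluated. On $g_t(\theta^S)$ it sees the same values and again outputs $i_0$, now with regret at least $\kappa t$.

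Every seed thus fails on one of at most $2^M+1$ fixed instances. On one of them, the expected regret is at least $\kappa t/(2^M+1)$.

*The router/query decoder.* Use $n=2$ and the single read-out $s_2-s_1$, with $S=\{1\}$. If the decoder outputs $i_0=(2,0)$ on $g_t(\theta)$, it ranks expert 2 above expert 1. It does the same on $g_t(\theta^S)$, so there it outputs either $i_0$ or a pair outside the tie. One of the two instances again has regret at least $\kappa t$.

In both cases, (8) gives $\Gamma(Ct^{1/\alpha(\beta,p)})\ge ct$ for all small $t$. ∎

### A.4. Proof of Theorem 8

Take $\eta\le1$. The constants in the derivative estimates do not depend on $\eta$. We write $e$ for an ordered pair $(i,i')$.

**The function $\rho_G$.** Let
$$\sigma_G(v)=\min_{i\in G}\max_{i'\ne i}(v_{ii'})_+.$$
The integrand of (2) equals $1$ for $\tau\le\sigma_G/2$ and $0$ for $\tau\ge\sigma_G$. Hence
$$\min\{1,\sigma_G/2\}\le\rho_G\le\min\{1,\sigma_G\}.\tag{9}$$

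Where $\sigma_G>0$, we may differentiate under the integral, and only $\tau\in[\sigma_G/2,\sigma_G]$ contributes. Derivatives of order $\nu$ of the integrand are $O(\tau^{-\nu})$. Therefore
$$\|\nabla^\nu\rho_G\|\le C_\nu\sigma_G^{1-\nu}\le C_\nu\rho_G^{1-\nu}\qquad(\nu\ge1).\tag{10}$$
By (9) and (10), $\rho_G$ is globally Lipschitz.

Moreover, every partial derivative involving a coordinate with $v_e<\rho_G/2$ vanishes. Indeed, $\zeta(v_e/\tau)$ is then locally constant for all contributing $\tau$.

**Smoothness.** Let $E_G(v,s)=\Psi(s,\rho_G(v))-s^p/p$, and first take $\beta<\infty$. Put $\gamma=(\beta-1)/(p-1)$. Then $\gamma\ge1$, $p\gamma\ge\beta$, and $\phi(r)^{p-1}=\eta^{p-1}r^{\beta-1}$.

After expanding the square, the last term of (3) is a sum of homogeneous functions of $(s,r)$ of degree at least $\beta$, supported on $|s|\le2r$. The second term has degree $p\gamma$. Each carries a factor of at most a constant times $\eta^{p-1}$. The chain rule and (10) give
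$$\|\nabla^\nu E_G\|\le C_\nu\,\eta^{p-1}\rho_G^{\beta-\nu}\qquad(\nu\ge0,\ \rho_G>0).\tag{11}$$

Since $\rho_G$ is Lipschitz and $\beta>\bar\beta$, induction shows that the derivatives of $E_G$ up to order $\bar\beta$ exist and vanish on $\{\rho_G=0\}$.

For the Hölder bound, take two points at distance $\delta$, and let $\ell$ be a Lipschitz constant of $\rho_G$. If $\rho_G\le2\ell\delta$ at one of them, apply (11) with $\nu=\bar\beta$ at both. Otherwise $\rho_G\ge\ell\delta$ on the joining segment, and we integrate (11) with $\nu=\bar\beta+1$ along it. In either case, $\nabla^{\bar\beta}E_G$ changes by at most $C\eta^{p-1}\delta^{\beta-\bar\beta}$. Thus the surrogate is $C^\beta$.

For $\phi(r)=\eta e^{-1/r}$ and $p=2$, estimate (11) holds with every finite exponent in place of $\beta$. The surrogate is then $C^\infty$.

**Convexity.** Suppose $p=2$. Estimate (11) holds with exponent $2$, so the preceding argument shows that $\nabla E_G$ is $O(\eta)$-Lipschitz. The rest of (4) has identity Hessian. The surrogate is therefore strongly convex for small $\eta$.

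Suppose $p\ge4$. The surrogate is twice continuously differentiable, and $\nabla^2E_G=0$ where $\rho_G=0$. At a point with $\rho=\rho_G>0$, put $w=\eta^{p-1}\rho^{\beta-2}$. For small $\eta$ we have $\partial_s^2\Psi\ge w$, as follows:

- If $|s|\le\rho$, then $\partial_s^2\Psi=(p-1)s^{p-2}+2w$.
- If $|s|>\rho$, then $\partial_s^2\Psi\ge\rho^{p-2}-Cw$ by (11), while $w\le\eta^{p-1}\rho^{p-2}$.

Let $\mathcal A=\{e:v_e\ge\rho/2\}$. Only these coordinates of $v$ enter the Hessian of $\Psi(s,\rho_G(v))$. Its value in direction $(\dot v,\dot s)$ is at least
$$w\dot s^2-Cw\big(|\dot s|\,\|\dot v_{\mathcal A}\|+\|\dot v_{\mathcal A}\|^2\big)\ \ge\ -C'w\|\dot v_{\mathcal A}\|^2\ \ge\ -C'2^{p-2}\eta^{p-1}\sum_ev_e^{p-2}\dot v_e^2 .$$
The Hessian of $\Phi^{\rm pair}$ contributes $(p-1)\sum_ev_e^{p-2}\dot v_e^2$. For small $\eta$, this dominates the sum of the negative terms over all nodes. Hence (4) is convex.

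**Minimizer and growth.** For even $p$, the function $y^p/p$ is uniformly convex: for some $c_p>0$,
$$\frac{y^p}{p}-\frac{y_0^p}{p}-y_0^{p-1}(y-y_0)\ge c_p(y-y_0)^p.\tag{12}$$
The conditional risk of $\Phi^{\rm pair}$ is thus minimized at the real roots
$$v^\star_{ii'}=(m_i-m_{i'})^{1/(p-1)},$$
and its excess is at least $c_p\sum_e(v_e-v_e^\star)^p$.

Next, $\phi(r)\le\eta r$ on $[0,1]$, and substitution gives $\Psi(-\phi(r),r)=0$. We also have $\Psi(s,r)\ge c(s+\phi(r))^p$. For $|s|\le r$, this is (12) with $y_0=-\phi(r)$, after dropping the final square in (3). For $|s|>r$, it follows from $\Psi\ge(1/p-\eta^{p-1})s^p$ and $|s+\phi(r)|\le2|s|$.

The surrogate is therefore nonnegative, and its conditional risk has the unique minimizer $u^\star=(v^\star,s^\star)$ with
$$s_G^\star=-\phi(\rho_G(v^\star)).$$
Since $\phi\circ\rho_G$ is Lipschitz, the two lower bounds combine to give
$$\Delta\mathcal C_P(u)\ge\mu\|u-u^\star\|^p\qquad\text{for all }P,u.\tag{13}$$
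The minimizer is continuous in the mean costs, so the surrogate has type $(\beta,p)$ at every tie.

**Decoding.** Evaluate $\sigma_G$ and $\rho_G$ at $v^\star$. Then
$$\sigma_G^{p-1}=\min_{i\in G}R_P(i)\le1,\qquad \sigma_G/2\le\rho_G\le\sigma_G.$$
Let $\varepsilon=\Delta\mathcal C_P(u)$ and $\delta=2(\varepsilon/\mu)^{1/p}$. Regret is at most $1$, so it suffices to consider small $\varepsilon$, for which $\delta\le\phi(1)$.

Suppose the decoder moves from $G$ to its child $G'$. Let $G''$ be a child containing a best leaf of $G$, so that $\sigma_{G''}=\sigma_G$. From $s_{G'}\ge s_{G''}$ and (13),
$$\phi(\rho_{G'})\le\phi(\rho_{G''})+\delta\le2\phi(r),\qquad r:=\max\{\sigma_G,\phi^{-1}(\delta)\}.$$
Both choices of $\phi$ satisfy $2\phi(r)\le\phi(2r)$ for $r\le1/2$. Hence $\rho_{G'}\le2r$, which also holds trivially for $r>1/2$. It follows that $\sigma_{G'}\le4r$.

At the root, $\sigma_\Pi=0$. If the tree has depth $H$, induction gives
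$$R_P(\mathrm{dec}(u))\le\big(4^H\phi^{-1}(\delta)\big)^{p-1}.$$
For finite $\beta$, the right side is $C\varepsilon^{\alpha(\beta,p)}$. For $(\beta,p)=(\infty,2)$, it is $4^H/\log(\eta/\delta)$, which gives the stated logarithmic bound. ∎

**Removing the auxiliary scores when $p=2$.** For the router/query decoder, keep only the $J$ coupling terms of the experts. Substitute $v_{ii'}=T_{i'}-T_i$, where $T\in\mathbb R^\Pi$ is the matrix of query scores. Convexity and smoothness are preserved, and $T=-m$ still attains $v^\star$. The analysis of the routing step is unchanged. The argmax of $T$ within the routed row adds at most $\|v-v^\star\|\le\sqrt{\varepsilon/\mu}$ to the regret.

### A.5. Proof of Corollary 9

Theorem 7 with $n=N-1$ shows that neither exponent can be exceeded. Theorem 8 with a balanced binary tree attains the second.

For the first, use the polynomial surrogate $\Phi^{\rm pair}$ alone. It has growth order $p$ by (12). Scan the pairs in order, replacing the incumbent $i$ by the challenger $i'$ when $v_{ii'}>0$. This takes $N-1$ read-outs.

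If a comparison retains the strictly worse pair, then $|v^\star_{ii'}|\le|v_{ii'}-v^\star_{ii'}|$. It therefore loses at most $\|v-v^\star\|^{p-1}$ in mean cost. The final regret is at most $(N-1)\|v-v^\star\|^{p-1}\le C\varepsilon^{(p-1)/p}$. ∎

### A.6. Proof of Theorem 10

**(a)** Theorem 7(b) applies for every finite $\beta\ge p$, and $\alpha(\beta,p)\to0$ as $\beta\to\infty$.

**(b)** By (G), $u_\xi$ is the unique minimizer on $\mathcal B$. It is therefore continuous and globally subanalytic in $\xi$. With the read-outs used in Appendix A.3, define for $\kappa\in(0,1)$ and small $t>0$
$$f(\kappa,t)=\min_{\theta\in[\kappa,1]^n}\ \max_{|S|<n}\ \min_{\theta'\in\Theta_\kappa}\big\|h_S(u_{t\theta'})-h_S(u_{t\theta})\big\|.$$
The minima are attained, and $f$ is globally subanalytic. Let $e_0$ be an upper bound on the exponents supplied by (F4). Choose $\beta>p$ such that
$$e_1:=\frac{\beta-1}{(p-1)^2}>e_0.$$

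By (8) and (G), $\|g_t(\theta)-u_{t\theta}\|=O(t^{e_1})$ uniformly in $\theta$. The read-outs are Lipschitz on $\mathcal B$. The collisions of Appendix A.3 therefore give a fixed $\kappa$ with $f(\kappa,t)=O(t^{e_1})$. By (F4), $f(\kappa,t)=0$ for all small $t$.

The collisions thus occur between exact minimizers. The decoder argument of Appendix A.3, with $u_{t\theta}$ in place of $g_t(\theta)$, shows that one of these minimizers has positive expected regret. ∎
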